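# Minimax Rates in Polynomial Time for Classification with a Sparse Multi-Kernel Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification when the Bayes rule is the sign of a sum of $s$ functions chosen from $M$ reproducing kernel Hilbert spaces. The class probability obeys only a two-sided noise condition with exponent $\kappa\ge1$. It has no link function and need not be continuous or sparse. In two models of sparse additive boundaries, we show that a short sequence of convex programs converges to the Bayes risk at the minimax rate. The rate is exact up to constants for $\kappa\ge2$, and for $1<\kappa<2$ when $\log M$ is at most a power of $n/s$. Under Massart noise ($\kappa=1$) it is exact up to logarithms. The main new tool is a dimension-free inequality that recovers an additive function from its values near one level set of another.

## 1 Introduction

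Sparse multiple kernel learning aims at low-dimensional nonparametric rates with only a logarithmic price for the number of kernels. In regression, convex programming achieves this aim [11, 17]. For classification, Lv, Wang, Liu and Liu [13] proved fast rates for the excess hinge risk of a Lasso-type multi-kernel SVM. Their misclassification bound has the form
$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le \text{fast rate}+\mathcal A(\mathcal H_s,f_c),$$
where $f_c$ is the Bayes rule and $\mathcal A$ is the hinge approximation error of the sparse class.

The last term does not decrease with $n$. It is positive whenever the kernels are continuous and the two Bayes regions touch, even if the Bayes boundary is exactly sparse and additive. The obstacle is real, since hinge minimization can be inconsistent even for halfspaces [2, 9]. The known remedies are to model the whole class probability [1], or to minimize the empirical $0/1$ loss [10, 14], which is intractable in general.

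This paper shows that neither remedy is needed. We put the sparse structure on the boundary alone and give a polynomial-time classifier. For $\kappa\ge2$, its relative classification error is of order
$$\Big(\frac sn\Big)^{\frac{\kappa}{2\kappa-1+2\tau}}+\Big(\frac{s\log M}{n}\Big)^{\frac{\kappa}{2\kappa-1}},$$
where $\tau$ measures the complexity of one kernel. There is no approximation term, and no warm start is assumed. We also treat $1\le\kappa<2$ and prove a minimax lower bound.

Two models are covered. In the first, one covariate enters linearly and $s$ is arbitrary. In the second, no covariate is distinguished and the components need not be monotone, but no single component dominates.

**Notations.** We observe $n\ge3$ independent copies of $(X,Y)$ with $Y\in\{-1,1\}$. The law of $X$ is $\rho_X$. We set $\eta(x)=\mathbb P(Y=1\mid X=x)$, $\mathcal R(g)=\mathbb P(g(X)\ne Y)$, $\operatorname{sgn}0=1$ and $0^0=1$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to a known probability measure $\nu$. We write $\mu(h)=\int h\,d\mu$. Constants $c,C>0$ may change from line to line and never depend on $n,M,s$.

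## 2 Preliminaries and Algorithms

Let $K_0\equiv1$. Let $K_1,\dots,K_M$, $M\ge2$, be kernels with $K_m(x,x)\le1$, and let $\mathcal H_m$ be the RKHS of $K_m$, assumed separable. Thus $\|u\|_\infty\le\|u\|_{K_m}$. Write $\mathcal H^M=\{\sum_{m=0}^Mh_m:h_m\in\mathcal H_m\}$ and, for $1\le s\le M$,
$$\mathbb B_s=\Big\{h\in\mathcal H^M:\ \sum_m\|h_m\|_{K_m}^2\le1,\ \ \sum_m\|h_m\|_{K_m}\le\sqrt s\Big\}.$$
The target is $f^*=o+\sum_{m\in S}f_m^*$. Here $o$ is a known offset, $S$ is unknown with $|S|\le s$, and $\sum_m\|f_m^*\|_{K_m}^2\le1$. Hence $f^*\in o+\mathbb B_s$.

Given $\kappa\ge1$ and $\tau\in(0,1)$, put
$$p=\kappa\wedge2,\qquad a=\kappa\vee2,\qquad\theta=\frac2p-1,\qquad (q,L)=\begin{cases}(\kappa,\,1),&\kappa>1,\\(1+1/\log n,\ \log n),&\kappa=1,\end{cases}$$
$$r_*=\Big(\frac{sL^2}n\Big)^{\frac1{2\kappa-1+2\tau}}+\Big(\frac{sL\log M}n\Big)^{\frac1{2\kappa-1+2\tau\theta}}.$$

The algorithm takes a constant $c_0\ge1$ and a convex set $\mathcal F\subset o+\mathbb B_s$. For each $f\in\mathcal F$ and width $b$, it also takes a *window* around the boundary of $f$, that is, a function satisfying
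$$0\le W_{f,b}\le c_0b^{-1}\mathbf 1\{|f|\le b\}.$$

Fix $A\ge1$, a small constant $\varepsilon$ and a large constant $C_1$. Let $r_k=2^{1-k}c_0$. Let $\bar k$ be the largest $k\geq 0$ with $r_k\ge C_1r_*$, or $0$ if there is none. Set
$$b_k=\varepsilon r_k,\qquad T=\lceil L\varepsilon^{-a-1}\rceil,\qquad x_k=(A+2)\log M+\log T+\bar k-k,$$
$$n_k=\big\lceil\varepsilon^{-3}s\,r_k^{1-2\kappa}\big(Lr_k^{-2\tau}+x_kr_k^{-2\tau\theta}\big)\big\rceil .$$

**Algorithm.** Start from $g^0=o$. For $k=0,\dots,\bar k-1$, perform the following steps.

1. Let $S_k$ index the $s$ largest values of $\|g^k_m\|_p$, and define
$$\mathcal C_k=\Big\{f\in\mathcal F:\ \|f-g^k\|_\kappa\le r_k,\ \ \sum_{m\notin S_k}\|f_m\|_p\le c_0\sqrt s\,r_k\Big\}.\tag{1}$$
2. For $t=1,\dots,T$, solve the convex program
$$f^t=\arg\min_{f\in\mathcal C_k}\Big\{\varepsilon r_k^{\kappa-a}\|f-g^k\|_q^a-\frac1T\sum_{j<t}\hat G_j(f-g^k)\Big\}.\tag{2}$$
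Then use $n_k$ fresh observations to form the linear functional
$$\hat G_t(h)=\frac1{n_k}\sum_iY_i\,W_{f^t,b_k}(X_i)\,h(X_i).$$
3. Put $g^{k+1}=T^{-1}\sum_tf^t$.

The output is $\hat f=g^{\bar k}$. If some $\mathcal C_k$ is empty, stop and output $g^k$.

**Remark.** For the plain window $b^{-1}\mathbf 1\{|f|\le b\}$, the functional $-\hat G_t$ is the gradient of a truncated hinge loss with margin $b$. That loss is nonconvex, and the algorithm never has to find its global minimum.

## 3 Main Results

**Assumption A** (Noise condition). For $\rho_X$-almost every $x$,
$$c_0^{-1}(|f^*(x)|\wedge1)^{\kappa-1}\le(2\eta(x)-1)\operatorname{sgn}f^*(x)\le c_0|f^*(x)|^{\kappa-1}.$$

Thus $f_c=\operatorname{sgn}f^*$. Two-sided conditions of this kind appear in [7, 10]. For $\kappa=1$, this is Massart noise at an arbitrary fixed level. For $\kappa=2$, it covers $Y=\operatorname{sgn}(f^*(X)+e)$ whenever, given $X$, the error $e$ has median zero and a density that is uniformly bounded above, and bounded below near zero. The law of $e$ may otherwise depend arbitrarily on all covariates.

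**Assumption B** (Sup-norm condition). For all $m$ and $u\in\mathcal H_m$, $\|u\|_\infty\le c_0\|u\|_2^{1-\tau}\|u\|_{K_m}^\tau$.

This is the condition used in [13]. Our running example is the *Sobolev dictionary*, in which $\mathcal H_m$ consists of the mean-zero functions of $x_m$ in $W_2^\alpha[0,1]$. Here $\alpha\ge2$ is an integer and the norm is scaled to dominate the Lipschitz constant. The Gagliardo–Nirenberg inequality gives $\tau=1/(2\alpha)$.

**Assumption C** (Correlation condition). We have $\|f^*-o\|_\kappa\le c_0$, and $(\sum_m\|h_m\|_p^2)^{1/2}\le c_0\|h\|_\kappa$ for all $h\in\mathcal H^M$.

**Assumption D** (Boundary condition). We have $f^*\in\mathcal F$. For every $f\in\mathcal F$ and $b\in[1/n,1]$, the measure $\mu=W_{f,b}\,\rho_X$ satisfies
$$\mu(u^2)\le c_0\|u\|_2^2\quad(u\in\mathcal H_m,\ 0\le m\le M),\qquad\mu(|h|^\kappa)\le c_0\|h\|_\kappa^\kappa\quad(h\in\mathcal H^M),\tag{D1}$$
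$$\|f-f^*\|_\kappa^\kappa\le c_0\big\{\mu\big((|f-f^*|\wedge1)^\kappa\big)+b^\kappa\big\}.\tag{D2}$$

We prove that Assumptions C and D hold in both models of Section 3.3.

### 3.1 Oracle Rates

**Theorem 1.** *Suppose that Assumptions A–D hold. There are $\varepsilon$ and $C_1$, depending only on $c_0,\kappa,\tau,A$, such that the algorithm uses at most $n/2$ observations and, with probability at least $1-M^{-A}$,*
$$\|\hat f-f^*\|_\kappa\le C_1r_*.$$

### 3.2 A Level-Set Inequality

In this subsection $\nu$ is uniform on $[0,1]^M$. An *additive* function is $h=h_0+\sum_{m\ge1}h_m(x_m)$, with $h_0$ constant and the other components centered.

Condition (D2) asks that a thin band determine an additive function on the whole cube. Multiples of $f$ vanish on $\{f=0\}$, so they cannot be detected there. The next theorem shows that they are the only obstruction.

**Theorem 2.** *For every $v\in(0,1]$ there is $\delta(v)>0$ with the following property. Let $f$ be additive with $\ell_m$-Lipschitz components, and suppose that*
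$$|f_0|\le2,\qquad\sum_m\ell_m^2\le1,\qquad\max_m\ell_m\le\delta(v),\qquad\operatorname{Var}_\nu f\ge v^2.$$
*There is an explicit weight $0\le\chi_f\le2v^{-12}$ such that, for every $b\in(0,1]$, $\kappa\ge1$ and additive $h\in L_\kappa(\nu)$, the function $W=\chi_fb^{-1}\mathbf 1\{|f|\le b\}$ satisfies*
$$C^{-1}\nu(W|h|^\kappa)\le\|h\|_\kappa^\kappa\le C\big\{\nu(W|h|^\kappa)+|\operatorname{Cov}_\nu(h,f)|^\kappa\big\}.$$
*The constant $C$ depends only on $v$ and $\kappa$.*

No smoothness of $h$ is required. A weight is needed because $f(X)$ may have atoms.

### 3.3 Relative Classification Error

In both models below, $\nu=\nu_1\otimes\dots\otimes\nu_M$. For $m\ge1$, the space $\mathcal H_m$ consists of $\nu_m$-centered functions of $x_m$. The law of $(X_1,\dots,X_M)$ has an unknown density with respect to $\nu$, with values in $[c_0^{-1},c_0]$.

**Model I** (One linear covariate). Here $X=(Z,X_1,\dots,X_M)$ and $o(x)=z$. The blocks $X_m$ may be of any type. Given the blocks, $Z$ has a density that is at most $c_0$ everywhere and at least $c_0^{-1}$ on $[-R_\kappa,R_\kappa]$, where $R_\kappa$ depends only on $\kappa$. This is a sparse multi-kernel version of the boundary fragments of [14].

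**Model II** (No distinguished covariate). Here $\nu$ is uniform on $[0,1]^M$, $o=0$, and every $u\in\mathcal H_m$ is $\|u\|_{K_m}$-Lipschitz. In addition:

- (a) $\max_{m\ge1}\|f^*_m\|_{K_m}\le\delta_0$, where $\delta_0=\delta(1/(24c_0^3))$;
- (b) the coordinates split into two unknown groups, and the partial sum of $f^*$ over each group has density at most $c_0$ under $\nu$;
- (c) $\operatorname{Cov}(Y,f^*(X))\ge c_0^{-1}$.

A sum of $s$ components of norm at most one, as in [13], satisfies (a) after division by $\sqrt s$ once $s\ge\delta_0^{-2}$. Both fixed and growing $s$ are therefore allowed. Condition (b) limits the mass near the boundary. If $\mathbb EY=0$ or $\mathbb Ef^*(X)=0$, then Assumption A and (b) already bound the covariance in (c) from below.

**Theorem 3.** *Suppose that Assumptions A and B hold in Model I or Model II. Run the algorithm with the sets and windows of Appendix C. With probability at least $1-3M^{-A}$,*
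$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le C\Big\{\Big(\frac{sL^2}n\Big)^{\frac\kappa{2\kappa-1+2\tau}}+\Big(\frac{sL\log M}n\Big)^{\frac\kappa{2\kappa-1+2\tau\theta}}\Big\},$$
*where $C$ depends only on $c_0,\kappa,\tau,A$. The computation uses $\operatorname{poly}(n,M)$ arithmetic operations, kernel evaluations and draws from $\nu$.*

**Theorem 4.** *Take the Sobolev dictionary, a sufficiently large $c_0$, and $M\ge5s$. In Model II, let $s\ge4\vee\delta_0^{-2}$. For every classifier $\hat g$, each model contains a distribution satisfying Assumption A under which, with probability at least $1/3$,*
$$\mathcal R(\hat g)-\mathcal R(f_c)\ge c\min\Big\{1,\ \Big(\frac sn\Big)^{\frac\kappa{2\kappa-1+2\tau}}+\Big(\frac{s\log(M/s)}n\Big)^{\frac\kappa{2\kappa-1}}\Big\}.$$

Comparing the two bounds gives the following.

**Corollary 1.** *In the setting of Theorem 4, the polynomial-time classifier attains the minimax rate:*

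1. *up to a constant, if $\kappa\ge2$ and $M\ge s^{1+\gamma}$ for a fixed $\gamma>0$;*
2. *up to a constant, if $1<\kappa<2$ and $\log M\le(n/s)^{2\tau(1-\theta)/(2\kappa-1+2\tau)}$;*
3. *up to a factor of order $(\log n\,\log(nM))^{1/(1+2\tau)}$, if $\kappa=1$.*

### 3.4 Related Work

**I. Multiple kernel learning.** The bounds of [11, 13, 17] concern a convex risk, and the exponent $\kappa$ in [13] is a Bernstein parameter of that risk. Abramovich [1] obtains nearly minimax misclassification rates by convex methods when the logit of $\eta$ is sparse and additive. In that model, observations far from the boundary are informative. Under Assumption A they need not be.

**II. Boundary estimation.** Mammen and Tsybakov [14] found the rates for smooth boundaries in fixed dimension. Hu, Liu, Shang and Cheng [10] treat compositional boundary fragments under a two-sided condition. Both works minimize the $0/1$ loss, as does the maximum score analysis of sparse linear boundaries in [16]. Feng, Ning and Zhao [9] give an efficient method for sparse linear thresholds, assuming smooth conditional densities and restricted strong convexity on the search region.

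**III. Halfspace learning.** The closest algorithms are those of Zhang, Shen and Awasthi [20] and Zhang and Li [19]; see also [2, 8]. From [19, 20] we take the idea of applying a regret bound to gradients computed in shrinking bands. Thresholding between stages and a linear constraint from a pilot estimate also appear in [20].

Those analyses need well-behaved projections of the features in every direction. This fails in an RKHS, whose functions can be flat or concentrated on short intervals. We use Theorem 2 in its place, and work in $L_\kappa(\nu)$ to handle concentrated errors. The $L_2$ step of Theorem 2 is inspired by spectral gap computations for identically distributed variables conditioned on their sum [5, 6].

| Method | Structure | Optimization | Misclassification guarantee |
|---|---|---|---|
| [13] | sparse hinge minimizer | convex | contains a nonvanishing term |
| [1] | sparse additive logit | convex | nearly minimax in that model |
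| [10, 14] | smooth boundary, fixed dimension | $0/1$ loss | minimax or nearly so |
| [20] | sparse halfspace, $\kappa=1$ | polynomial time | nearly minimax |
| This paper | sparse multi-kernel boundary | polynomial time | minimax as in Corollary 1 |

## 4 Conclusion

To our knowledge, this is the first polynomial-time classifier that attains minimax rates for high-dimensional sparse additive boundaries without a model for the class probability.

Several restrictions remain. The tuning uses $s,\kappa,\tau,c_0$, and the reference measure is known. For $\kappa>1$ we use both sides of Assumption A. For $\kappa<2$ the bounds do not match when $\log M$ is very large. Boundaries with a few dominant components and no linear covariate lie outside both models.

## Appendix

**The proofs are organized as follows.** Appendix A shows that each stage halves the error. Appendix B proves the level-set inequality. Appendix C verifies the assumptions in the two models and bounds the running time. Appendix D proves the lower bound.

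### Appendix A: Proof of Theorem 1

In this appendix $c$ and $C$ do not depend on $\varepsilon$. Take $\varepsilon\le1/(2c_0)$ and $C_1\ge1/\varepsilon$. If $\bar k=0$, the theorem follows from Assumption C. Otherwise $s\le n$, and $r_*\ge1/n$ gives $1/n\le b_k\le1$ at every stage.

Fix a stage. Write $r,b,x,g$ for $r_k,b_k,x_k,g^k$, and put $N=r^{-2\tau}$. Conditionally on the earlier batches, the window $W=W_{f^t,b}$ is fixed. Let $\mu=W\rho_X$, and let $G_t(h)=\mu((2\eta-1)h)$ be the conditional mean of $\hat G_t(h)$.

**Lemma 1.** *With probability at least $1-(M+1)e^{-x}$, all $h\in\mathcal H^M$ satisfy*
$$|\hat G_t(h)-G_t(h)|\le\frac{C\varepsilon r^{\kappa-1}}{\sqrt s}\sum_m\big(\|h_m\|_p+r\|h_m\|_{K_m}\big).$$

*Proof.* Put $\Delta=\hat G_t-G_t$ and $\bar n=n_kb$, so that
$$\bar n\ge\varepsilon^{-2}s\,r^{2-2\kappa}(LN+xN^\theta).\tag{3}$$
Fix $m$. Let $\mathcal U=\{u\in\mathcal H_m:\|u\|_p+r\|u\|_{K_m}\le1\}$ and $V=\sup_{u\in\mathcal U}|\Delta(u)|$.

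Give $\mathcal H_m$ the Hilbert norm $|u|^2=\|u\|_2^2+r^2\|u\|_{K_m}^2$. Assumption B yields $\|u\|_\infty\le c_0\sqrt N|u|$. The reproducing kernel $\tilde K$ of this norm therefore satisfies
$$\|\tilde K_y\|_2^2\le|\tilde K_y|^2\le CN,\qquad\|\tilde K_y\|_\infty\le CN.$$
By (D1), $\mathbb E[W^2u^2]\le C\|u\|_2^2/b$ for $u\in\mathcal H_m$, and $\mathbb EW^2\le C/b$.

*The mean of $V$.* The representer of $\Delta$ is $D(y)=\Delta(\tilde K_y)$, so $\Delta(u)=\langle D,u\rangle+r^2\langle D,u\rangle_{K_m}$. On $\mathcal U$ we have $\|u\|_{q\wedge2}\le e$. For $\kappa=1$ this follows by interpolation from $\|u\|_\infty\le1/r\le n$.

Let $q'\le CL$ be the exponent conjugate to $q\wedge2$. Hölder's inequality gives $V\le e\|D\|_{q'}+|D|$, and $\mathbb E|D|^2\le CN/\bar n$. Each $D(y)$ is a sum of independent centered terms bounded by $CN/\bar n$, with total variance at most $CN/\bar n$. Bernstein's moment inequality and Fubini's theorem give
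$$\mathbb EV\le C\big(\sqrt{LN/\bar n}+LN/\bar n\big).$$

*The deviation of $V$.* For $u\in\mathcal U$,
$$|u|^2\le1+\|u\|_\infty^{2-p}\le1+(c_0\sqrt N|u|)^{2-p}.$$
Hence $|u|\le CN^{\theta/2}$ and $\|u\|_\infty\le\min\{r^{-1},CN^{1/p}\}$.

It follows that $\|u\|_\infty\le Cr^{1-\kappa}N^\theta$. For $\kappa\ge2$, use the first bound and $r\le2c_0$. For $\kappa<2$, take the geometric mean of the two bounds with weights $\kappa-1$ and $2-\kappa$.

Bousquet's inequality [4] now gives, with probability at least $1-e^{-x}$,
$$V\le2\mathbb EV+C\sqrt{xN^\theta/\bar n}+Cr^{1-\kappa}xN^\theta/\bar n.$$
By (3), this is at most $C\varepsilon r^{\kappa-1}/\sqrt s$. A union bound over $m$ finishes the proof. ∎

The next statement allows for numerical error.

**Proposition 1.** *Let $\mathcal C\subset\mathcal F$ be a convex set containing $f^*$, on which the inequalities in (1) hold with their right sides doubled. Run the stage on $\mathcal C$, solving each program (2) to within $\varepsilon r^\kappa/T$. If $\varepsilon$ is small enough, then $\|g^{k+1}-f^*\|_\kappa\le r/4$ with probability at least $1-T(M+1)e^{-x}$.*

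*Proof.* Let $h\in\mathcal C-\mathcal C$. Then $\|h\|_\kappa\le4r$ and $\sum_m\|h_m\|_{K_m}\le2\sqrt s$. Using Assumption C on $S_k$ and the second constraint off $S_k$, we get $\sum_m\|h_m\|_p\le8c_0\sqrt s\,r$. By Lemma 1, with the stated probability,
$$|\hat G_t(h)-G_t(h)|\le C\varepsilon r^\kappa\qquad(h\in\mathcal C-\mathcal C,\ t\le T).\tag{4}$$

*Step 1: the gradient points toward $f^*$.* Put $d=f^*-f^t$, and consider a point where $|f^t|\le b$. If $|d|\ge2b$, then $f^*$ has the sign of $d$ and $|f^*|\ge|d|/2$. If $|d|<2b$, then $|f^*|\le3b$. In both cases Assumption A gives
$$(2\eta-1)d\ge c(|d|\wedge1)^\kappa-Cb^\kappa.$$
Integrating against $\mu$ and using Assumption D,
$$G_t(f^*-f^t)\ge c\|f^t-f^*\|_\kappa^\kappa-C\varepsilon r^\kappa.\tag{5}$$

*Step 2: the gradient is small.* On the band, $|2\eta-1|\le c_0(b+|d|)^{\kappa-1}$. Hölder's inequality and (D1) give
$$|G_t(h)|\le Cr^{\kappa-1}\|h\|_\kappa\le Cr^{\kappa-1}\|h\|_q.\tag{6}$$

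*Step 3: the regret is small.* The inequalities of Clarkson ($q\ge2$) and Ball, Carlen and Lieb ($q\le2$) [3] state that
$$\Big\|\frac{u+u'}2\Big\|_q^a\le\frac{\|u\|_q^a+\|u'\|_q^a}2-\big((q-1)\wedge1\big)\Big\|\frac{u-u'}2\Big\|_q^a.$$
Let $F_t$ be the objective in (2). Fix $f\in\mathcal C$ and put $y=\|f-f^t\|_q/r$. Comparing $f^t$ with $(f+f^t)/2$ gives
$$F_t(f)\ge F_t(f^t)+c\varepsilon r^\kappa y^a/L-2\varepsilon r^\kappa/T.$$
By (4) and (6), $\hat G_t(f-f^t)\le Cr^\kappa(y+\varepsilon)$. Since $T\ge L\varepsilon^{-a-1}$ and $\varepsilon$ is small, $c\varepsilon y^a/L\ge Cy/T$ whenever $y\ge\varepsilon$. Therefore, whatever the value of $y$,
$$F_{t+1}(f)\ge F_t(f^t)-\hat G_t(f^t-g)/T-C\varepsilon r^\kappa/T.$$
Apply this with $f=f^{t+1}$ for $t<T$ and with $f=f^*$ for $t=T$. Summing and using $F_1\ge0$,
$$\frac1T\sum_t\hat G_t(f^*-f^t)\le\varepsilon r^{\kappa-a}\|f^*-g\|_q^a+C\varepsilon r^\kappa\le C\varepsilon r^\kappa.$$
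For $\kappa=1$, the last step uses $\|f^*-g\|_q\le2r(\sqrt s/r)^{1-1/q}\le Cr$.

Together with (4) and (5), this yields $T^{-1}\sum_t\|f^t-f^*\|_\kappa^\kappa\le C\varepsilon r^\kappa$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** We show by induction that $\|g^k-f^*\|_\kappa\le r_k/2$. This holds for $k=0$ by Assumption C.

Suppose it holds at stage $k$, and put $e_m=\|g_m^k-f_m^*\|_p$. Match the indices $m\in S\setminus S_k$ injectively with indices $m'\in S_k\setminus S$. By the choice of $S_k$, $\|f_m^*\|_p\le e_m+e_{m'}$. Assumption C then gives
$$\sum_{m\notin S_k}\|f_m^*\|_p\le\sqrt{2s}\,\Big(\sum_me_m^2\Big)^{1/2}\le c_0\sqrt s\,r_k/\sqrt2.\tag{7}$$
So $f^*\in\mathcal C_k$, and Proposition 1 completes the induction.

The failure probabilities sum to at most $M^{-A}$, and the final error is at most $r_{\bar k}/2<C_1r_*$. Summing the geometric sequence of batch sizes,
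$$T\sum_{k<\bar k}n_k\le C_\varepsilon\,sL\,r_{\bar k}^{1-2\kappa}\big(Lr_{\bar k}^{-2\tau}+r_{\bar k}^{-2\tau\theta}\log M\big).$$
This is at most $n/2$ when $C_1$ is large. ∎

### Appendix B: Proof of Theorem 2

For a set of indices $I$, write $h_I=\sum_{m\in I}h_m$.

**Lemma 2.** *Let $\nu$ be any product measure, let $g,h$ be additive, and let $\kappa\ge1$. With constants depending only on $\kappa$:*

1. *$\|h\|_\kappa$ is comparable to $\|(\sum_mh_m^2)^{1/2}\|_\kappa$;*
2. *$(\sum_m\|h_m\|_{\kappa\wedge2}^2)^{1/2}\le C\|h\|_\kappa$;*
3. *$\|gh\|_\kappa\le C(\sum_m\|g_m\|_\infty^2)^{1/2}\|h\|_\kappa$.*

*Proof.* Part 1 is the Marcinkiewicz–Zygmund inequality, together with $|h_0|\le\|h\|_1$. Part 2 follows from it by Minkowski's inequality.

For part 3, let $I$ be a uniformly random subset of $\{0,\dots,M\}$. Then $gh=\sum_mg_mh_m+4\mathbb E_I[g_Ih_{I^c}]$. Bound the first term pointwise by Cauchy–Schwarz. For the second, independence gives $\|g_Ih_{I^c}\|_\kappa=\|g_I\|_\kappa\|h_{I^c}\|_\kappa$. Now apply part 1. ∎

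**Proof of Theorem 2.** Expectations are under $\nu$, and $\delta=\delta(v)$ is small. In Steps 1–3, constants depend only on $v$.

*Step 1: the weight.* Let $\sigma_m=\|f_m\|_2$ and $\omega_m=\max f_m-\min f_m$, so that $2\sigma_m\le\omega_m\le\ell_m$. Call $m\geq1$ *good* if $\sigma_m>v\ell_m/2$. The good indices carry variance at least $3v^2/4$, so there are more than 24 of them. Relabel the coordinates so that the good ones come first, in decreasing order of $\sigma_m$.

For good $m$, travel from a minimizer of $f_m$ to a maximizer and record the running maximum. On that interval, let $\pi_m$ be the absolute value of its derivative divided by $\omega_m$. Set $\pi_m=0$ elsewhere. Then $\pi_m$ is a probability density bounded by $1/v$. The running maximum is monotone and equals $f_m$ wherever $\pi_m>0$. Hence, under $\pi_m$, the variable $f_m$ is uniform on an interval of length $\omega_m$.

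Let $J_1=\{1,\dots,12\}$ and $J_2=\{13,\dots,24\}$, and define
$$\chi_f=\prod_{m\in J_1}\pi_m(x_m)+\prod_{m\in J_2}\pi_m(x_m).$$
Let $\mathbb E_i$ denote expectation under the product measure with density $\prod_{m\in J_i}\pi_m$.

*Step 2: a local limit theorem.* Let $B_1$ and $B_2$ be the odd and even indices in $\{1,\dots,M\}$. Suppose $B$ contains all but at most two elements of $B_1$, or of $B_2$. Then $B$ contains at least four elements of each $J_i$. By the ordering, its good indices beyond 24 carry variance at least $3v^2/8-15\delta^2\ge v^2/4$.

Work under $\mathbb E_i$, and put $\bar\sigma=\sigma_{24}$. For $m\in J_i$, the characteristic function of $f_m$ has modulus at most $1\wedge|\xi\bar\sigma|^{-1}$. For good $m>24$, the law of $f_m$ dominates $v$ times the uniform law on its range. Its characteristic function therefore has modulus at most
$$1-c(\xi^2\sigma_m^2\wedge1)\le\exp\{-c\sigma_m^2(\xi^2\wedge\bar\sigma^{-2})\}.$$
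So the characteristic function $\hat\varphi_B$ of $f_B-\mathbb E_if_B$ satisfies
$$|\hat\varphi_B(\xi)|\le e^{-c(\xi^2\wedge\bar\sigma^{-2})}\big(1\wedge|\xi\bar\sigma|^{-4}\big)\le C(1+|\xi|)^{-4}.\tag{8}$$
In particular, this sum has a bounded $C^2$ density $\varphi_B$.

Now suppose $B$ omits at most two coordinates in total. The variance of $f_B$ is within $14\delta^2$ of $\sigma^2=\operatorname{Var}_\nu f\in[v^2,1]$. Since $\sum\ell_m^3\le\delta$, comparison with Gaussian factors gives
$$|\hat\varphi_B(\xi)-e^{-\sigma^2\xi^2/2}|\le C\delta(1+|\xi|)^3.$$
Use this for $|\xi|\le\delta^{-1/7}$ and (8) elsewhere. By Fourier inversion, $\varphi_B$ and its first two derivatives are uniformly within $C\zeta$ of those of the $N(0,\sigma^2)$ density $\varphi$, where $\zeta=\delta^{1/7}$.

Write $f=\tilde f_0+\sum_{m\geq1}\tilde f_m$ with components centered under $\mathbb E_i$. Then $|\tilde f_0|\le3$ and $|\tilde f_m|\le\ell_m$. Put $w=b^{-1}\mathbf 1_{[-b,b]}$ and $Q(u)=\int w(y)\varphi(y-\tilde f_0-u)\,dy$. Uniformly in $b$, we have $Q(0)\ge c$, and $Q$ and its first three derivatives are bounded.

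For $|I|\le2$, define $Q_I$ in the same way with $\varphi_{I^c}$ in place of $\varphi$. Then
$$\mathbb E_i[w(f)\mid X_I]=Q_I(\tilde f_I),\qquad|Q_I^{(l)}(u)-Q^{(l)}(0)|\le C\zeta\quad(|u|\le2\delta,\ l=0,1,2).\tag{9}$$

For every $I$ we have $\mathbb E[W\mid X_I]=\sum_i\mathbb E_i[w(f)\mid X_I]\prod_{m\in J_i\cap I}\pi_m$. Consequently, for every $j$ and $l=1,2$,
$$\mathbb E[W\mid X_{B_l},X_j]\le C,\qquad\mathbb E[W\mid X_j]\ge c.\tag{10}$$
The first bound follows from (8). The second follows from (9) with an $i$ such that $j\notin J_i$. Writing $h=h_0+h_{B_1}+h_{B_2}$ and using (10) and Lemma 2 proves the left inequality of the theorem.

*Step 3: the case $\kappa=2$.* Write $h=\tilde h_0+\sum_{m\geq1}\tilde h_m$, centered under $\mathbb E_i$. Put $H_i^2=\mathbb E_ih^2$. For $m\geq1$, put $e_m^2=\mathbb E_i\tilde h_m^2$ and $\gamma_m=\mathbb E_i[\tilde h_m\tilde f_m]$, and let $\gamma=\sum\gamma_m$. By (9), $\mathbb E_iw(f)=Q(0)+O(\zeta)$, and for distinct $m,j\ge1$,
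$$\begin{aligned}
\mathbb E_i[w(f)\tilde h_m^2]&=(Q(0)+O(\zeta))e_m^2,\\
\mathbb E_i[w(f)\tilde h_m]&=Q'(0)\gamma_m+O(\zeta\ell_me_m),\\
\mathbb E_i[w(f)\tilde h_m\tilde h_j]&=Q''(0)\gamma_m\gamma_j+O(\zeta\ell_m\ell_je_me_j).
\end{aligned}$$
In the last line, centering lets us replace $Q_I(u+u')$ by
$$Q_I(u+u')-Q_I(u)-Q_I(u')+Q_I(0)=(Q''(0)+O(\zeta))uu'.$$
The middle line uses the corresponding first difference.

We have $\sum\ell_me_m\le H_i$ and $\sum\gamma_m^2\le\delta^2H_i^2$. Expanding $h^2$ therefore gives
$$\mathbb E_i[w(f)h^2]\ge(Q(0)-C\zeta)H_i^2-C|\gamma|H_i-C\gamma^2.$$
Thus $H_i^2\le C\mathbb E_i[w(f)h^2]+C\gamma^2$.

Only twelve coordinates are reweighted, each by a density at most $1/v$. Hence
$$|\gamma-\operatorname{Cov}_\nu(h,f)|\le C\delta\|h\|_2,\qquad|h_0-\tilde h_0|^2\le C\operatorname{Var}_\nu h.$$
Since $J_1$ and $J_2$ are disjoint, $\operatorname{Var}_\nu h\le H_1^2+H_2^2$. So $\|h\|_2^2\le C(H_1^2+H_2^2)$. Summing over $i$ and absorbing $C\delta^2\|h\|_2^2$ gives
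$$\|h\|_2^2\le C\{\nu(Wh^2)+\operatorname{Cov}_\nu(h,f)^2\}.\tag{11}$$

*Step 4: general $\kappa$.* Normalize $\|h\|_\kappa=1$, and let $D=\nu(W|h|^\kappa)^{1/\kappa}+|\operatorname{Cov}_\nu(h,f)|$. We must show $D\ge c$, so assume $D\le1$.

For $j\geq1$, put $U_j=|h-h_j|+\max_{m\ne j}|h_m|$. Splitting its terms between $B_1$ and $B_2$, we obtain $\mathbb E[WU_j\mid X_j]\le C$ from (10) and Lemma 2. By (10) and Markov's inequality, there is a constant $\Lambda\ge1$ such that
$$\mathbb E[W\mathbf 1\{U_j\le\Lambda/2\}\mid X_j]\ge c.$$
The events $\{|h_j|>\Lambda,\ U_j\le\Lambda/2\}$ are disjoint, and $|h|\ge|h_j|/2$ on the $j$th one. With $u_j=h_j\mathbf 1\{|h_j|>\Lambda\}$, it follows that $\sum_j\mathbb E|u_j|^\kappa\le CD^\kappa$.

Hence $u=\sum_j(u_j-\mathbb Eu_j)$ satisfies $\|u\|_\kappa\le CD$. For $\kappa\le2$ this follows from Lemma 2(1). For $\kappa>2$ it follows from Rosenthal's inequality and $u_j^2\le|u_j|^\kappa$.

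The remainder $h'=h-u$ has components bounded by $2\Lambda$, and $\|h'\|_1\le C$. For independent centered variables, the Hoffmann-Jørgensen inequality [12, Theorem 6.20] states that
$$\Big\|\sum\xi_j\Big\|_k\le C_k\Big(\Big\|\sum\xi_j\Big\|_1+\big\|\max|\xi_j|\big\|_k\Big).$$
So every fixed moment of $h'$ is bounded. The left inequality of the theorem now gives $\nu(W|h'|)\le CD$ and $\nu(W|h'|^3)\le C$. By Cauchy–Schwarz, $\nu(Wh'^2)\le CD^{1/2}$.

Lemma 2(3) gives $|\operatorname{Cov}_\nu(u,f)|\le C\|u\|_1$, so $|\operatorname{Cov}_\nu(h',f)|\le CD$. By (11), $\|h'\|_2\le CD^{1/4}$. Moreover, $\|h'\|_\kappa^\kappa\le\|h'\|_2(\mathbb E|h'|^{2\kappa-2})^{1/2}\le C\|h'\|_2$. Therefore
$$1\le\|h'\|_\kappa+\|u\|_\kappa\le CD^{1/(4\kappa)}.\qquad∎$$

### Appendix C: Proof of Theorem 3

We may assume $n\ge Cs\log M$ for a large $C$, since otherwise the bound is trivial. We verify the assumptions of Theorem 1 with a larger constant in place of $c_0$, and run the algorithm with that constant.

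Assumption C follows from Lemma 2. For Assumption D, it suffices to prove, for every fixed $k\geq1$,
$$\mu(|h|^k)\le C_k\|h\|_k^k\quad(h\in\mathcal H^M),\qquad\|f-f^*\|_\kappa^\kappa\le C\{\mu(|f-f^*|^\kappa)+b^\kappa\}.\tag{12}$$
Indeed, the first bound gives (D1). For $h=f-f^*$, it combines with Lemma 2(3) to give $\mu(|h|^{2\kappa})\le C\|h\|_\kappa^\kappa$. For $\Lambda\ge1$,
$$|h|^\kappa\le\Lambda^\kappa(|h|\wedge1)^\kappa+\Lambda^{-\kappa}|h|^{2\kappa}.$$
Inserting this in the second bound and taking $\Lambda$ large gives (D2).

**Model I.** Take $\mathcal F=o+\mathbb B_s$ and $W_{f,b}=b^{-1}\mathbf 1\{|f|\le b\}$. For $f=z+g$, integration over $Z$ gives
$$c\,\mathbf 1\{|g|\le R_\kappa-1\}\le\mathbb E[W_{f,b}\mid X_1,\dots,X_M]\le C.$$
By Lemma 2(3), a suitable $R_\kappa$ ensures that
$$\nu\big(|h|^\kappa\mathbf 1\{|g|>R_\kappa-1\}\big)\le(R_\kappa-1)^{-\kappa}\|gh\|_\kappa^\kappa\le\tfrac12\|h\|_\kappa^\kappa.$$
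This proves (12).

**Model II.** We first fix the scale of $f^*$, using the other half of the sample. Split it into pairs, and let $\hat\Gamma(h)$ be the average of $\frac12(Y-Y')(h(X)-h(X'))$. Apply Hoeffding's inequality in each Hilbert space $\mathcal H_m$ and take a union bound. With probability at least $1-M^{-A}$,
$$\sup_{h\in\mathbb B_s}|\hat\Gamma(h)-\operatorname{Cov}(Y,h(X))|\le C\sqrt{s\log M/n}\le1/(8c_0).$$

Let $R=c_0^2$, and let $\psi$ maximize $\hat\Gamma(h)-\frac12\|h\|_2^2$ over $h\in R\,\mathbb B_s$ with $h_0=0$. Test first-order optimality against $R(f^*-f_0^*)$. Using (c),
$$R\langle\psi,f^*\rangle\ge R\hat\Gamma(f^*)-\hat\Gamma(\psi)+\|\psi\|_2^2\ge\frac{3R}{4c_0}-\sqrt{c_0}\|\psi\|_2+\|\psi\|_2^2\ge\frac R{2c_0}.$$
We will only need $1/(3c_0)\le\langle\psi,f^*\rangle\le c_0^2$.

Condition on this half of the sample. Rescale $f^*$ by a factor in $[1/(6c_0^3),1/2]$ so that $\langle\psi,f^*\rangle=1/(6c_0)$. The Bayes rule is unchanged, and Assumption A and (b) persist with larger constants. Then $f^*$ belongs to the known convex set
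$$\mathcal F=\Big\{f\in\mathbb B_s:\ \max_{m\ge1}\|f_m\|_{K_m}\le\delta_0,\ \ \Big|\langle\psi,f\rangle-\frac1{6c_0}\Big|\le\frac1n\Big\}.$$

For $f\in\mathcal F$, form $\bar f$ by interpolating each component linearly on a grid of mesh $n^{-2}$. The Lipschitz constants do not increase, and $\|\bar f-f\|_\infty\le\sqrt s/n^2\le b/2$. Also $\langle\psi,\bar f\rangle\ge1/(24c_0)$, so $\bar f$ has standard deviation at least $1/(24c_0^3)$. Thus Theorem 2 applies to $\bar f$. Take
$$W_{f,b}=2b^{-1}\chi_{\bar f}\,\mathbf 1\{|\bar f|\le b/2\}.$$

The first bound in (12) is immediate. For the second, put
$$h=f^*-f,\qquad t=\operatorname{Cov}_\nu(h,\bar f)/\operatorname{Var}_\nu\bar f,\qquad u=h-t\bar f.$$
Then $|t|\le C$ and $\operatorname{Cov}_\nu(u,\bar f)=0$. By Theorem 2,
$$\|u\|_\kappa^\kappa\le C\mu(|u|^\kappa)\le C\{\mu(|h|^\kappa)+b^\kappa\}.$$
Since $|\langle\psi,h\rangle|\le1/n\le b$, Lemma 2(3) gives
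$$|t|\le C(|\langle\psi,u\rangle|+b)\le C(\|u\|_1+b).$$
Hence $\|h\|_\kappa\le\|u\|_\kappa+C|t|\le C(\|u\|_\kappa+b)$, which proves (12).

**From estimation to classification.** Let $h=\hat f-f^*$. By Assumption A,
$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le c_0\,\mathbb E\big[|f^*|^{\kappa-1}\mathbf 1\{|f^*|\le|h|\}\big].$$
In Model I, integration over $Z$ bounds this by $C\|h\|_\kappa^\kappa$.

In Model II, write $h=h'+h''$ according to the two groups in (b). The event $|f^*|\le|h|$ implies $|f^*|\le2|h'|$ or $|f^*|\le2|h''|$. In each case, integrate first over the other group. This gives $C(\|h'\|_\kappa^\kappa+\|h''\|_\kappa^\kappa)\le C\|h\|_\kappa^\kappa$. Theorem 1 now yields the stated rate.

**Running time.** There are $O(L\log n)$ programs. In their norms and inner products, replace $\nu$ by the empirical measure of $n^{C}$ independent draws. The class $\mathbb B_s$ is bounded by $\sqrt s$, and its Rademacher complexity on $n'$ points is $O(\sqrt{s\log M/n'})$. By contraction and bounded differences, with probability at least $1-M^{-A}$ all these quantities change uniformly by at most any prescribed negative power of $n$.

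In Model II, strong concavity keeps a sufficiently accurate pilot solution close to $\psi$ in $L_2$. This preserves $\langle\psi,f^*\rangle\ge1/(3c_0)$ before rescaling. We also replace the tolerance $1/n$ by $1/(2n)$, so that the computed set lies inside $\mathcal F$.

By the induction hypothesis and (7), $f^*$ satisfies (1) with a constant factor to spare. This slack absorbs the errors in the norms and in the choice of $S_k$. The computed sets therefore satisfy the hypotheses of Proposition 1.

Each program now involves $f_m$ only through upper bounds on RKHS norms and through values at polynomially many points. The representer theorem makes it a convex program in polynomially many variables. In RKHS-orthonormal coordinates, its feasible set lies in the unit ball. It also contains a ball of radius $1/\operatorname{poly}(n,M)$ around a slight contraction of the projection of $f^*-o$. The ellipsoid method thus reaches the accuracy required by Proposition 1 in polynomial time.

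Finally, the components of $\bar f$ are piecewise linear, so the weights $\pi_m$ are explicit step functions. ∎

### Appendix D: Proof of Theorem 4

We combine packings like those of [17] with a local modification of $\eta$ like that of [7]. Let the $X_m$ be independent and uniform, and choose a base function $f^\circ$ as follows.

- In Model I, $f^\circ=z$, with $Z$ independent and uniform on $[-R_\kappa,R_\kappa]$.
- In Model II, $f^\circ=cs^{-1/2}\sum_{1\le m\le s/2}(x_m-\frac12)$.

In both cases $f^\circ$ has a symmetric log-concave law with variance of order one. Its density is therefore bounded above, and bounded below near zero. In Model II the same holds for each half of the sum.

*Two packings.* Let $s'=\lceil s/2\rceil$ and let $r>0$ be small. Fix a nonzero smooth function $\beta$ of small amplitude and mean zero, supported in $(0,1)$. With $N=\lfloor r^{-2\tau}\rfloor$, consider
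$$h=\frac r{\sqrt s}\sum_{m=s+1}^{s+s'}\sum_{j=0}^{N-1}\omega_{mj}\beta(Nx_m-j)\qquad\text{or}\qquad h=\frac r{\sqrt s}\sum_{m\in I}\beta(x_m).$$
In the first family, $\omega$ ranges over sign arrays at mutual Hamming distance at least $s'N/8$. In the second, $I$ ranges over $s'$-subsets of $\{s+1,\dots,M\}$ with symmetric differences at least $s'/2$. By [15, Lemmas 4.7 and 4.10], the families can have log-cardinalities at least $csr^{-2\tau}$ and $cs\log(M/s)$, respectively. Add $h=0$ to each.

Every $f^\circ+h$ has at most $s$ components, each of norm at most $s^{-1/2}$. Lemma 2 gives $\|h\|_k\le C_kr$. Distinct members of one family satisfy $\|h-h'\|_2\ge cr$, and hence
$$\|h-h'\|_1\ge\|h-h'\|_2^3/\|h-h'\|_4^2\ge cr.$$
Since $f^\circ$ is independent of $(h,h')$,
$$\mathbb P\big(\operatorname{sgn}(f^\circ+h)\ne\operatorname{sgn}(f^\circ+h')\big)\ge c\,\mathbb E\big[|h-h'|\mathbf 1\{|h|\vee|h'|\le c\}\big]\ge cr-Cr^2.\tag{13}$$

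*The distributions.* Let $\phi(u)=\operatorname{sgn}(u)(|u|\wedge1)^{\kappa-1}$. Define $P_h$ by
$$2\eta_h-1=\tfrac12\,\phi\big(f^\circ+h\,\mathbf 1\{|f^\circ|\le2|h|\}\big).$$
Where $|f^\circ|>2|h|$, the ratio $(f^\circ+h)/f^\circ$ lies in $[1/2,3/2]$. So Assumption A holds with $f^*=f^\circ+h$.

In Model II, (a) and (b) hold by construction. Condition (c) holds because $f^*$ is centered and has a bounded density, so that $\operatorname{Cov}(Y,f^*)=\mathbb E|(2\eta_h-1)f^*|\ge c$.

Since $\eta_h\in[1/4,3/4]$,
$$\operatorname{KL}(P_h^n\|P_0^n)\le Cn\,\mathbb E\big[|h|^{2\kappa-2}\mathbf 1\{|f^\circ|\le2|h|\}\big]\le Cnr^{2\kappa-1}.$$
For the two families choose, respectively,
$$r=c\Big(1\wedge\frac sn\Big)^{\frac1{2\kappa-1+2\tau}}\qquad\text{and}\qquad r=c\Big(1\wedge\frac{s\log(M/s)}n\Big)^{\frac1{2\kappa-1}}.$$
The divergence is then at most one hundredth of the log-cardinality. By (13) and Fano's inequality [18, Theorem 2.5], under some $P_h$ the classifier $\hat g$ disagrees with the Bayes rule on a set of mass at least $cr$, with probability at least $1/3$.

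The density of $f^*$ is bounded, so $|f^*|\ge c'r$ on at least half of that set. By Assumption A, the relative classification error is at least $cr^\kappa$. Taking the larger of the two values of $r$ completes the proof. ∎
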